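\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Lower Bounds from Symmetry for Higher Order MDS Codes\\ and Maximally Recoverable Tensor Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
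An $(n,k)$-code is $\MDS(\ell)$ if any $\ell$ subspaces spanned by columns of its generator matrix intersect in the same dimension as they do for a generic matrix. Brakensiek, Gopi and Makam proved that for $\ell\ge2$ and $1\le k<n$, such a code needs a field of size $q=\Omega_\ell(n^{\min\{\ell,k,n-k\}-1})$. They deduced a similar bound for maximally recoverable (MR) tensor codes. A shorter proof of a stronger bound for $\ell\ge3$, due to Brakensiek, Dhar and Gopi, counts points on a line and invokes a characterization of generic intersections.

In this paper, we prove the theorem of Brakensiek, Gopi and Makam from the definition in about a page. We keep the count of points on a line, and replace the theory of generic intersections by a swap of two coordinates. The only property of a generic matrix that the proof uses is that its columns are interchangeable. The same swap applies directly to tensor codes. It shows that an $(m,n,a,b)$-MR tensor code with $1\le a\le m-2$ and $1\le b\le n-2$ needs $q>\frac14\binom{m-2}{a-1}\binom{n-2}{b-1}$.
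\end{abstract}

\tableofcontents

\section{Introduction}

A distributed storage system has to repair a single failed server cheaply, and it has to survive many simultaneous failures. Tensor codes serve both purposes. An \emph{$(m,n,a,b)$-tensor code} $C_\col\otimes C_\row$ is the space of $m\times n$ matrices with columns in an $(m,m-a)$-code $C_\col$ and rows in an $(n,n-b)$-code $C_\row$. Following Gopalan et al.~\cite{GHK}, it is \emph{maximally recoverable} (MR) if it corrects each erasure pattern that some tensor code with the same parameters corrects. MR tensor codes exist over large enough fields, but arithmetic in large fields is slow.

\begin{question}
How large must the field of an $(m,n,a,b)$-MR tensor code be?
\end{question}

To study this question, Brakensiek, Gopi and Makam~\cite{BGM22} introduced higher order MDS codes. For a matrix $V$ with columns $V_1,\dots,V_n$ and a set $A\subseteq[n]$, let $V_A$ be the span of $\{V_i:i\in A\}$.

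\begin{definition}[$\MDS(\ell)$ code, \cite{BGM22}]\label{def:mds}
Let $\ell\ge2$, and let $W$ be a $k\times n$ matrix of independent indeterminates. An $(n,k)$-code with generator matrix $V$ is $\MDS(\ell)$ if
\[
\dim(V_{A_1}\cap\dots\cap V_{A_\ell})=\dim(W_{A_1}\cap\dots\cap W_{A_\ell})
\qquad\text{for all }A_1,\dots,A_\ell\subseteq[n].
\]
\end{definition}

The main theorem of~\cite{BGM22} is a lower bound on the field size of these codes. Our aim is to give a simpler proof of it, and of its corollary for tensor codes.

\subsection{Previous work}

\paragraph{The original proof:} The argument in~\cite{BGM22} first treats $k=\ell$ by a second moment computation, modelled on~\cite{GGY}. Low rates are reduced to this case by shortening. High rates need puncturing and a weak duality theorem, which passes through the auxiliary classes of cycle-$\MDS(\ell)$ and weak-$\MDS(\ell)$ codes. The corollary for tensor codes needs one more theorem: when $C_\col$ is the parity check code, $C_\col\otimes C_\row$ is MR exactly when $C_\row$ is $\MDS(m)$.

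\paragraph{Counting points on a line:} The simplest earlier proof that we know, and the closest to ours, is due to Brakensiek, Dhar and Gopi~\cite[Theorem 1.6]{BDG}. They prove the stronger bound $q\ge\binom{n-2}{k-1}-1$ for $\MDS(3)$ codes. In geometric terms, they show that the hyperplanes spanned by $k-1$ of the columns $V_3,\dots,V_n$ cut the projective line through $V_1,V_2$ in distinct points. \emph{We take this configuration from their paper.}

To see that the points are distinct, they quote from~\cite{BGM23} a characterization of generic intersections by inequalities over set partitions. They specialize it to three sets, and translate the result into a determinant of cofactors~\cite[Theorem 2.1, Corollary 2.2, Lemma 3.1]{BDG}. For MR tensor codes with $1\le a\le m-2$, they obtain $q\ge\binom{n-2}{b-1}-1$ by puncturing and applying the equivalence above~\cite[Corollary 3.2]{BDG}.

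Feneux, Neri and Santonastaso~\cite[Proposition 2.3]{FNS} give the count in geometric form for $k=3$ and get $q\ge\binom{n-2}{2}+1$. Their proof contains the planar case of our Lemma~\ref{lem:labels}.

\paragraph{Other lower bounds:} Kong, Ma and Ge~\cite{KMG} showed that $(4,n,1,2)$-MR tensor codes need $q=\Omega(n^2)$; our results do not imply this. Alrabiah, Guruswami and Li~\cite{AGL} extended the method of~\cite{BDG} to list decoding of nonlinear codes. See~\cite{BG} for a survey.

\subsection{Our Contributions}

We give a self-contained proof of the main theorem of~\cite{BGM22}, for all parameters and with an explicit constant.

\begin{theorem}[{cf.\ \cite[Theorem 1.5]{BGM22}}]\label{thm:main}
Let $\ell\ge2$, $1\le k<n$ and $d=\min\{\ell,k,n-k\}$. If there is an $(n,k)$-$\MDS(\ell)$ code over $\F_q$, then
\[
q\ge\frac12\left(\frac nd\right)^{d-1}=\Omega_\ell\bigl(n^{d-1}\bigr).
\]
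\end{theorem}

The proof never determines the dimension of a generic intersection. It also uses no duality, shortening, determinants or probability. For $\ell\ge3$ and $k\ge2$ it gives $q\ge\binom{n-2}{k-1}+1$ along the way, except that it loses a factor of two when $n=2k$ (Proposition~\ref{prop:binom}).

The same argument applies to tensor codes. It needs neither the equivalence with higher order MDS codes nor a description of the patterns that MR codes correct.

\begin{theorem}\label{thm:tensor}
Let $1\le a\le m-2$ and $1\le b\le n-2$. If there is an $(m,n,a,b)$-MR tensor code over $\F_q$, then
\[
q-1\ge\frac14\binom{m-2}{a-1}\binom{n-2}{b-1}.
\]
The factor $\frac14$ can be omitted if $m\ne2a$ and $n\ne2b$.
\end{theorem}

Each of the two binomial coefficients appears separately as a bound in~\cite{BDG}, up to transposing the grid. To our knowledge their product is new. For fixed $a,b\ge1$ and $m=n$, it gives $\Omega_{a,b}(n^{a+b-2})$ where~\cite{BDG} gives $\Omega_{a,b}(n^{\max\{a,b\}-1})$. We also recover the tensor code bound of~\cite{BGM22}.

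\begin{corollary}[{cf.\ \cite[Corollary 1.6]{BGM22}}]\label{cor:tensor}
Let $1\le a<m$, $1\le b<n$ and $d=\min\{m-a+1,b,n-b\}$. If there is an $(m,n,a,b)$-MR tensor code over $\F_q$, then $q\ge\frac14(n/d)^{d-1}=\Omega_m(n^{d-1})$.
\end{corollary}

\subsection{Proof Overview}

\paragraph{Higher order MDS codes.} Definition~\ref{def:mds} treats all coordinates alike. So if an incidence occurs once in an $\MDS(\ell)$ code, it occurs under every renumbering of the columns.

For example, view the columns of an $(n,3)$-$\MDS(3)$ code with $n\ge7$ as points in the projective plane. Suppose that the lines $V_1V_2$, $V_3V_4$ and $V_5V_6$ meet in a point $P$. Swapping $6$ and $7$ leaves the first two lines alone, and shows that $V_5V_7$ also passes through $P$. Hence $P=V_5$, so $V_1,V_2,V_5$ are collinear, which is impossible in an MDS code. Thus the lines spanned by pairs of $V_3,\dots,V_n$ cut $V_1V_2$ in many different points, and $q$ is large. One swap suffices in every dimension.

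\paragraph{MR tensor codes.} Maximal recoverability likewise treats all rows alike and all columns alike. We write down a pattern that fails to be correctable exactly when two field elements are equal, and apply the same swap to it.

\subsection{Open Questions}

Our lower bound holds for every code with the symmetry~\eqref{eq:sym} below. This symmetry is strictly weaker than $\MDS(\ell)$ for $\ell\ge3$ (Remark~\ref{rem:two}), but we do not know how much weaker.

\begin{question}
For fixed $k,\ell\ge3$ and growing $n$, do codes satisfying~\eqref{eq:sym} exist over fields of smaller order of magnitude than $\MDS(\ell)$ codes require?
\end{question}

\subsection*{Organization}

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:mds} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:tensor} proves Theorem~\ref{thm:tensor} and Corollary~\ref{cor:tensor}. Appendix~\ref{app:equiv}, which is not used elsewhere, gives a short proof of the equivalence between MR tensor codes and $\MDS(m)$ codes.

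\section{Preliminaries}\label{sec:prelim}

An $(n,k)$-code over $\F_q$ is the row space of a $k\times n$ matrix $V$ of rank $k$, called a generator matrix. Its words are the vectors $(f(V_1),\dots,f(V_n))$, where $f$ is a linear functional on $\F_q^k$. A set $J$ of positions is an \emph{information set} if restriction to $J$ maps the code bijectively onto $\F_q^J$. The code is \emph{MDS} if any $k$ columns of $V$ form a basis, or equivalently, if any $k$ positions form an information set.

If $I$ and $J$ are information sets of $C_\col$ and $C_\row$, then $I\times J$ is an information set of $C_\col\otimes C_\row$, because a tensor product of linear bijections is a bijection.

We call a set $K$ of positions \emph{determining} if no nonzero codeword vanishes on $K$. An erasure pattern is correctable exactly when its complement is determining.

\section{Lower bounds on field size for \texorpdfstring{$\MDS(\ell)$}{MDS(l)}}\label{sec:mds}

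Let $V$ generate an $(n,k)$-$\MDS(\ell)$ code. Permuting the columns of $W$ only renames its indeterminates. Therefore
\begin{equation}\label{eq:sym}
\dim(V_{\pi A_1}\cap\dots\cap V_{\pi A_\ell})=\dim(V_{A_1}\cap\dots\cap V_{A_\ell})
\qquad\text{for every permutation $\pi$ of $[n]$.}
\end{equation}
This is the only consequence of the definition that we need. By repeating a set, it also holds for fewer than $\ell$ sets. In particular, $\dim V_A$ depends only on $|A|$. Since some $k$ columns form a basis, any $k$ columns do, and the code is MDS.

The next definitions and Lemma~\ref{lem:labels} apply to any MDS code with $2\le k<n$. Let $\cA$ be the family of $(k-1)$-subsets of $\{3,\dots,n\}$, and write $\overline A=\{3,\dots,n\}\setminus A$. Call $A,B\in\cA$ \emph{adjacent} if $|A\cap B|=k-2$. For $A\in\cA$, the hyperplane $V_A$ contains neither $V_1$ nor $V_2$. So there is a unique \emph{label} $\lambda(A)\in\F_q^*$ such that
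\begin{equation}\label{eq:label}
V_{\{1,2\}}\cap V_A=\operatorname{span}\{V_2-\lambda(A)V_1\}.
\end{equation}

\begin{lemma}\label{lem:labels}
Adjacent sets have different labels.
\end{lemma}
\begin{proof}
If $A,B$ are adjacent, then $A\cup B$ indexes a basis, so $V_A\cap V_B=V_{A\cap B}$. A common label $\lambda$ would give $V_2-\lambda V_1\in V_{A\cap B}$, a dependence among $k$ columns.
\end{proof}

\begin{lemma}[Swap]\label{lem:swap}
If $A,B\in\cA$ and $B\notin\{A,\overline A\}$, then there is a transposition $\pi$ of $\{3,\dots,n\}$ such that $\pi A=A$ and $\pi B$ is adjacent to $B$.
\end{lemma}
\begin{proof}
Since $B\ne\overline A$, some $t\in\{3,\dots,n\}$ lies in both sets or in neither. Swap $t$ with an element of $A\setminus B$ in the first case, and with an element of $B\setminus A$ in the second.
\end{proof}

\begin{proposition}\label{prop:binom}
Let $\ell\ge3$ and $2\le k<n$. If there is an $(n,k)$-$\MDS(\ell)$ code over $\F_q$, then $q-1\ge\frac12\binom{n-2}{k-1}$. The factor $\frac12$ can be omitted if $n\ne2k$.
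\end{proposition}
\begin{proof}
By~\eqref{eq:label}, $\lambda(A)=\lambda(B)$ if and only if $V_{\{1,2\}}\cap V_A\cap V_B\ne0$. So by~\eqref{eq:sym}, permutations of $\{3,\dots,n\}$ preserve equality of labels. Suppose that $\lambda(A)=\lambda(B)$ with $B\notin\{A,\overline A\}$, and take $\pi$ from Lemma~\ref{lem:swap}. Then
\[
\lambda(\pi B)=\lambda(\pi A)=\lambda(A)=\lambda(B),
\]
contradicting Lemma~\ref{lem:labels}. Hence each of the $q-1$ labels is used at most twice. If $n\ne2k$, then $\overline A\notin\cA$, and each label is used at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is nothing to prove if $d=1$.

\textbf{Case 1: $d=2$.} This is the classical bound for MDS codes (see~\cite[Chapter 11]{MS}), and Lemma~\ref{lem:labels} proves it. The $k$ members of $\cA$ contained in $\{3,\dots,k+2\}$ are pairwise adjacent, and so are the $n-k$ members containing a fixed $(k-2)$-subset of $\{3,\dots,n\}$. Thus $q>\max\{k,n-k\}\ge n/2$.

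\textbf{Case 2: $d\ge3$.} Since $d\le k\le n-d$, and hence $n\ge2d$, we have
\begin{equation}\label{eq:estimate}
\binom{n-2}{k-1}\ge\binom{n-2}{d-1}\ge\left(\frac{n-2}{d-1}\right)^{d-1}\ge\left(\frac nd\right)^{d-1}.
\end{equation}
Proposition~\ref{prop:binom} completes the proof.
\end{proof}

\begin{remark}[The factor $\frac12$]\label{rem:two}
Symmetry alone cannot remove this factor. The $(6,3)$ hexacode over $\F_4$ satisfies~\eqref{eq:sym}, because its semilinear automorphisms induce all permutations of the six coordinates~\cite[Chapter 11]{CS}, and it has $q-1=\frac12\binom42$.

For $\MDS(3)$ codes, the factor can be removed by checking directly the one generic intersection used in~\cite{BDG}. For distinct $A,B\in\cA$, the space $W_A\cap W_B$ has a basis of $k-2$ vectors that do not involve the indeterminates in $W_1,W_2$. Adding $W_1,W_2$ to it gives a basis of the whole space, so $W_{\{1,2\}}\cap W_A\cap W_B=0$. Hence $\lambda$ is injective even when $n=2k$. In particular, the hexacode is not $\MDS(3)$.
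\end{remark}

\section{Lower bounds on field size for MR tensor codes}\label{sec:tensor}

Let $C=C_\col\otimes C_\row$ be an $(m,n,a,b)$-MR tensor code over $\F_q$, where $1\le a<m$ and $1\le b<n$. Write $r=m-a$ and $k=n-b$ for the dimensions of the two factors. We start with the analogue of~\eqref{eq:sym}.

\begin{lemma}\label{lem:mrsym}
Permutations of the rows and of the columns preserve the determining sets of $C$. Moreover, $C_\row$ and $C_\col$ are MDS.
\end{lemma}
\begin{proof}
Let $\sigma$ be such a permutation. If $K$ is determining for $C$, then $\sigma K$ is determining for the $(m,n,a,b)$-tensor code $\sigma C$. Since $C$ is MR, $\sigma K$ is determining for $C$.

Apply this to a product $I\times J$ of information sets. It follows that $I\times J'$ is determining for every $k$-set $J'$. So no nonzero $c\in C_\row$ vanishes on $J'$, as otherwise $u\otimes c$ would vanish on $I\times J'$ for every $u\in C_\col$. Thus $C_\row$ is MDS, and likewise so is $C_\col$.
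\end{proof}

Suppose now that $r,k\ge2$. Let $\lambda:\cA\to\F_q^*$ be the labelling of Section~\ref{sec:mds} for $C_\row$. Let $\mu:\cS\to\F_q^*$ be the labelling for $C_\col$, where $\cS$ is the family of $(r-1)$-subsets of $\{3,\dots,m\}$. By~\eqref{eq:label}, the words of $C_\row$ that vanish on $A\in\cA$ are the multiples of one word, which begins with $(1,\lambda(A))$. The same holds for $C_\col$ and $\mu$.

\begin{lemma}\label{lem:pattern}
Let $A,B\in\cA$ and $S,T\in\cS$. Let $I\subseteq\{3,\dots,m\}$ and $J\subseteq\{3,\dots,n\}$ be any sets of sizes $r-2$ and $k-2$. Then
\[
K=(\{1\}\times A)\cup(\{2\}\times B)\cup(S\times\{1\})\cup(T\times\{2\})\cup(I\times J)
\]
is determining if and only if $\lambda(A)/\mu(S)\ne\lambda(B)/\mu(T)$.
\end{lemma}
\begin{proof}
The block $R=(\{1,2\}\cup I)\times(\{1,2\}\cup J)$ is an information set of $C$. If a codeword $x$ vanishes on $K$, then its top left $2\times2$ corner satisfies
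\begin{equation}\label{eq:corner}
x_{12}=\lambda(A)x_{11},\qquad x_{22}=\lambda(B)x_{21},\qquad
x_{21}=\mu(S)x_{11},\qquad x_{22}=\mu(T)x_{12}.
\end{equation}
This system has a nonzero solution exactly when $\lambda(A)\mu(T)=\lambda(B)\mu(S)$.

If it has none, then the corner of $x$ is zero, and hence so are the first two rows and the first two columns. So $x$ vanishes on $R$, and $x=0$.

Conversely, take a nonzero solution of~\eqref{eq:corner}. Extend its two rows to words of $C_\row$ that vanish on $A$ and $B$ respectively, and its two columns to words of $C_\col$ that vanish on $S$ and $T$ respectively. Let $x$ be the codeword that, within $R$, agrees with these four words and is zero on $I\times J$. A row is determined by any $k$ entries and a column by any $r$ entries. So the first two rows and columns of $x$ are the four chosen words. Thus $x\ne0$ vanishes on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
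Give the pair $(S,A)\in\cS\times\cA$ the label $\lambda(A)/\mu(S)\in\F_q^*$. By Lemmas~\ref{lem:mrsym} and~\ref{lem:pattern}, permutations of $\{3,\dots,m\}$ and of $\{3,\dots,n\}$ preserve equality of labels.

Suppose that $(S,A)$ and $(T,B)$ have the same label. If $B\notin\{A,\overline A\}$, take $\pi$ from Lemma~\ref{lem:swap}. Then $(T,\pi B)$ has the same label as $(S,\pi A)=(S,A)$. So $\lambda(\pi B)=\lambda(B)$, contradicting Lemma~\ref{lem:labels}. Hence $B\in\{A,\overline A\}$, and in the same way $T$ is $S$ or its complement in $\{3,\dots,m\}$.

Each label is therefore used at most four times, and at most once if $m\ne2a$ and $n\ne2b$. The number of pairs is $\binom{m-2}{r-1}\binom{n-2}{k-1}=\binom{m-2}{a-1}\binom{n-2}{b-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
The case $d=1$ is trivial. If $d=2$, apply Case 1 in the proof of Theorem~\ref{thm:main} to the MDS code $C_\row$. If $d\ge3$, then $r\ge2$ and $d\le k\le n-d$, so Theorem~\ref{thm:tensor} and~\eqref{eq:estimate} give the bound.
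\end{proof}

\appendix

\section{MR tensor codes with \texorpdfstring{$a=1$}{a=1} and \texorpdfstring{$\MDS(m)$}{MDS(m)}}\label{app:equiv}

For completeness, we prove the equivalence that our lower bounds avoid. The computation is that of~\cite[Lemma 3.3]{BGM22}. We carry it out for all patterns at once, so no reduction to maximal patterns is needed. In this appendix the indeterminates of $W$ are taken over $\F_q$, as in~\cite{BDG}, and an MR code is compared with tensor codes over all extension fields of $\F_q$. The lower bounds above do not depend on these conventions.

\begin{theorem}[{\cite[Theorem 1.4]{BGM22}}]
Let $m\ge2$ and $1\le k<n$. Let $C_\col$ be the parity check code of length $m$, and let $C_\row$ be an $(n,k)$-code. Then $C=C_\col\otimes C_\row$ is MR if and only if $C_\row$ is $\MDS(m)$.
\end{theorem}
\begin{proof}
Either property makes $C_\row$ an MDS code, by Lemma~\ref{lem:mrsym} and the start of Section~\ref{sec:mds}. So we may assume that its generator matrix $V$ has $\dim V_A=\dim W_A$ for all $A$.

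Let $\widetilde C$ be the tensor product of $C_\col$ with the code generated by $W$. Suppose a set is determining for some $(m,n,1,n-k)$-tensor code. This is witnessed by a nonzero minor, which stays nonzero when the entries of both generator matrices are replaced by indeterminates. A generic $(m,m-1)$-code is the parity check code up to scaling coordinates, so the set is determining for $\widetilde C$. Hence $C$ is MR if and only if $C$ and $\widetilde C$ have the same determining sets.

Let $z(K)$ be the dimension of the space of words of $C$ that vanish on $K$, and define $\widetilde z(K)$ similarly for $\widetilde C$. This dimension is the least number of positions that must be added to $K$ to make it determining. So $C$ is MR if and only if $z=\widetilde z$.

Write $K=\bigcup_{i=1}^m\{i\}\times A_i$. The words vanishing on $K$ correspond to the kernel of the summation map $\bigoplus_iV_{A_i}^\perp\to\F_q^k$, whose image is $(\bigcap_iV_{A_i})^\perp$. By rank--nullity,
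\[
z(K)=(m-1)k-\sum_{i=1}^m\dim V_{A_i}+\dim\bigcap_{i=1}^mV_{A_i}.
\]
The same formula holds for $\widetilde z$ and $W$. Thus $z=\widetilde z$ is exactly the $\MDS(m)$ condition.
\end{proof}

\end{document}
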